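# The Price of Open-Loop Aggregation in Large Sensor Networks with Unknown Defects: High-Dimensional Targets at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ sensors observes a $d$-dimensional target in Gaussian noise with probability $p$, and pure noise otherwise. Detection-estimation algorithms feed a provisional estimate back to the sensors so that the defective ones can be recognized. We determine what is lost without this feedback. Our lower bounds cover every estimator computed from a $B$-bit sum, maximum, or other exactly order-independent aggregate of local messages.

We let $d\to\infty$ with an isotropic Gaussian target, $p$ bounded away from one, $np^3\ge d$, and $\ln(2/p)\ll\mathrm{SNR}\ll\sqrt{d/\ln(2/p)}$. One feedback step, with $O(d\log n)$ bits per link, attains the ideal error $d/(np)$. Without feedback, no estimator improves asymptotically on naive averaging, whose error is $d/(np^2)$, if $B=o(d^2/\mathrm{SNR})$ and $B=O(n)$. If $np\gg B^2$ and $d^k\log n\ll B\ll d^{k+1}/\mathrm{SNR}$ for a fixed $k$, the optimal open-loop error is

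$$
(1+o(1))\,\frac{d}{np}\left(1+\frac{(1-p)(k-1)!}{p\,\mathrm{SNR}^{k-1}}\right).
$$

Under polynomial scaling we also find the error exponent between these ranges. Consequently, for every polynomial budget there are networks of polynomial size in which feedback reduces the error by any prescribed power of $d$.

## I. Introduction

A sensor whose transducer has failed may keep transmitting, and its reading may look no different from that of a working sensor. Zhou, Li, Kar, Huie, Poor and Cui [1] studied this situation for a scalar target. They compared naive average consensus with an ideal estimator that knows which sensors work. To close the gap at high signal-to-noise ratio (SNR), they proposed the mixed detection-estimation (MDE) algorithm. Its principle is a closed loop: the current estimate is used to judge each observation, and these judgments are used to improve the estimate. Related loops appear in [2], [3].

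A comparison with one averaging rule does not show that the loop is needed. The nodes could instead aggregate higher moments, histograms, random features, or any other functions fixed in advance, and then apply an arbitrary decoder. For a scalar target at high SNR, a node can even recognize its own defect from the size of its reading. The motivating difficulty of [1], that validity can only be established jointly, persists at high SNR when the target is a long vector. We ask how well the best open-loop scheme performs in that setting.

Earlier work related to this question falls into three groups. The first gives communication lower bounds for distributed estimation [4], [5], including separations between interactive and noninteractive protocols [6], [7]. These bounds come from limiting what each node can say about its own data. In our problem a message may be far longer than an observation, and the only constraint is that messages must be merged inside the network.

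The second group studies order-independent aggregation [8], [9] and the recovery of mixtures from averaged features [10], [11]. The results of [10], [11] give sketch sizes that suffice for recovery with particular feature maps.

The third group gives memory lower bounds for one-pass inference on mixtures, most recently [12]. Such bounds cannot separate open from closed loops here, because our closed-loop procedure can itself be run in one pass with $O(d\log n)$ bits.

In this paper, we prove matching upper and lower bounds for open-loop aggregation. They hold for a high-dimensional Gaussian target and a sufficiently large network, when the SNR is high but too low for a sensor to diagnose itself. Naive averaging turns out to be optimal, constant included, until the aggregate has about $d^2/\mathrm{SNR}$ bits. Each further factor of $d$ in its size then reduces the excess error by a factor of order $\mathrm{SNR}$. A single feedback step removes the excess error with messages of nearly linear size. To our knowledge, these are the first such lower bounds for arbitrary order-independent aggregates in this model.

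The proofs rest on one observation. The defective sensors contribute a $B$-bit summary of pure noise, and this summary is independent of the target. A change of measure shows that it also determines what the whole aggregate retains about the valid sensors.

Several ingredients have precedents. Extracting an input-independent component from a collection of messages is the idea of the privacy blanket [13]. We convert Fisher information bounds into error bounds as in [5], and hypercontractivity was applied to one-way messages in [14]. Our polynomial estimators use Hermite moment tensors [15], contracted with one free index as in [16]. Plateaus indexed by polynomial degree are familiar from kernel regression [17].

Section II sets up the model, Section III describes the algorithms, and Section IV states the results. Section V collects the lemmas behind the lower bounds, which are proved in Sections VI and VII. Section VIII analyzes the algorithms, and Section IX concludes.

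## II. Network Model

Node $i\in\{1,\dots,n\}$ of a connected network receives one snapshot

$$
y_i=h_i\theta+w_i\in\mathbb R^d .
$$

The validity indices $h_i$ are Bernoulli$(p)$, and $w_i\sim N(0,I_d)$. The target has law

$$
\theta\sim N(0,sI_d),\qquad s=\rho^2/d,\qquad \mathrm{SNR}=\rho^2 .
$$

Thus its direction is uniform and $|\theta|^2$ concentrates at $\mathrm{SNR}$. The variables $\theta,h_i,w_i$ are mutually independent, and $p,\rho$ are known. The error of an estimator is $R(\hat\theta)=\mathrm E|\hat\theta-\theta|^2$.

Limits are taken as $d\to\infty$. The other parameters may depend on $d$, subject to three conditions:

- **(A1)** $p\le p_*$ for a constant $p_*<1$.
- **(A2)** $\rho^2/\ln(2/p)\to\infty$ and $\rho^4\ln(2/p)/d\to0$.
- **(A3)** $np^3\ge d$.

By the first half of (A2), a sensor that knows $\theta$ can detect its own status reliably. By the second half, a sensor on its own cannot, since the signal energy $\rho^2$ is much smaller than the fluctuation $\sqrt{2d}$ of the noise energy.

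The benchmarks of [1] are the naive estimator $\sum_iy_i/(np)$ and the ideal estimator $\sum_ih_iy_i/\sum_ih_i$. The first has error

$$
\frac{d+p(1-p)\rho^2}{np^2}=(1+o(1))\frac d{np^2}. \tag{1}
$$

The second has conditional error $d/\sum_ih_i$, which concentrates at $d/(np)$. We interpolate between them by

$$
\mathcal R(G)=\frac d{np}\left(1+\frac{1-p}{pG}\right),
$$

so that $\mathcal R(1)=d/(np^2)$ and $\mathcal R(\infty)=d/(np)$.

In an open-loop scheme, the network computes

$$
\hat\theta=\psi\big(f_1(y_1)\oplus\cdots\oplus f_n(y_n)\big), \tag{2}
$$

where $\oplus$ is a commutative and associative operation on a set of at most $2^B$ elements, $B\geq1$. The measurable maps $f_i$ and $\psi$ are arbitrary. Examples include fixed-point sums, maxima, modular sketches, and combinations of these. On a spanning tree, (2) is computed and distributed by sending $B$ bits in each direction of each edge.

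Our lower bounds need only the following weaker property.

**Definition.** An estimator is *$B$-bit open-loop* if, for every $D\subseteq\{1,\dots,n\}$, it is a measurable function of $(\varphi_D(y_D),y_{D^c})$ for some measurable map $\varphi_D$ with at most $2^B$ values. We write $R_B$ for the infimum of $R(\hat\theta)$ over these estimators.

For (2), take $\varphi_D=\bigoplus_{i\in D}f_i(y_i)$. Shared or private randomness does not lower $R_B$, since we may condition on it. The definition requires exact computation, so it does not cover protocols whose output depends on the order in which messages are merged.

## III. Distributed Detection-Estimation Algorithms

Our algorithms share three steps. Fix $\eta\in(0,1/2)$ and let $m=\lceil\eta n\rceil$.

*Step 1. Pilot estimation.* Compute $\tilde\theta=\sum_{i\le m}y_i/(mp)$.

*Step 2. Detection.* From $\tilde\theta$, choose a function $W:\mathbb R^d\to\mathbb R$. The number $W(y_i)$ is a soft decision on $h_i$.

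*Step 3. Estimation update.* With $\gamma=N(0,I_d)$, output

$$
\hat\theta=\tilde\theta+\frac1{p(n-m)}\sum_{i>m}\Big(W(y_i)(y_i-\tilde\theta)-\nabla W(y_i)\Big)+\frac{1-p}{p}\,\tilde\theta\int W\,d\gamma . \tag{3}
$$

The **closed-loop algorithm** sends $\tilde\theta$ back to the nodes and uses

$$
W(y)=\min\{1,(u^Ty-\rho/2)_+\},\qquad u=\tilde\theta/|\tilde\theta| . \tag{4}
$$

It computes two successive sums of $d$-vectors.

The **open-loop algorithm** has integer parameters $j\ge1$ and $L\le d$. Let $\Pi$ project onto the first $L$ coordinates, and put $\rho_L^2=Ls$. With $\mathrm{He}_j$ the monic Hermite polynomial, use

$$
W(y)=\frac{\mathrm{He}_j(u^Ty)}{\tilde\rho^{\,j}},\qquad u=\frac{\Pi\tilde\theta}{|\Pi\tilde\theta|},\qquad \tilde\rho=\max\{|\Pi\tilde\theta|,\rho_L/2\}. \tag{5}
$$

In (4) and (5), take $u=e_1$ if the denominator vanishes.

The choice (5) needs no feedback. Each node $i>m$ contributes all monomials of degree at most $j$ in its first $L$ coordinates, together with their products with each coordinate of $y_i$. These $O(dL^j)$ numbers are summed alongside the pilot sum, and (3) is evaluated afterwards. For $j=0$, the open-loop algorithm means naive averaging.

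The Appendix shows that $O(\log n)$ bits suffice for each scalar sum.

## IV. Main Results

Conditions (A1)–(A3) are assumed unless stated otherwise. Constants may depend on $p_*$ and on the fixed integers $j,k$.

**Theorem 1.** *If $B=o(d^2/\mathrm{SNR})$ and $B=O(n)$, then*

$$
R_B\ge(1-o(1))\frac d{np^2}.
$$

The proof is in Section VI. Naive averaging attains this error with $O(d\log n)$ bits, so no other choice of features or decoder helps in this range.

**Theorem 2.** *Fix $k\ge1$. If $B^2=o(np)$, then*

$$
R_B\ge(1-o(1))\,\mathcal R\!\left(\frac{\mathrm{SNR}^{k-1}}{(k-1)!}+C\,\frac{B\,\mathrm{SNR}^k}{d^{k+1}}\right).
$$

The proof is in Section VII. The next theorem matches both terms in the argument of $\mathcal R$.

**Theorem 3.**

*(a) Fix $j\ge0$, and let $L\le d$ satisfy $L\,\mathrm{SNR}/d\to\infty$. There is an estimator of the form (2), with $B\le CdL^j\log n$, whose error is at most*

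$$
(1+o(1))\,\mathcal R\!\left(\frac{(L\,\mathrm{SNR}/d)^j}{j!}\right).
$$

*(b) Suppose that $p$ is fixed and that (A2) is replaced by $\sqrt d\ll\mathrm{SNR}\ll d$. Then an estimator of the form (2), with $B\le Cd\log n$, has error $(1+o(1))d/(np)$.*

The proof is in Section VIII. For fixed $p$, Theorem 3 shows that the two thresholds in Theorem 1 are sharp. Part (a) with $j=1$ gives the ideal error as soon as $B\gg d^2\log n/\mathrm{SNR}$. Hence, when $n\ge d^2/\mathrm{SNR}$, the critical budget is $d^2/\mathrm{SNR}$ up to a factor $\log n$. Part (b) shows that the critical SNR is $\sqrt d$.

Taking $j=k-1$ and $L=d$, and comparing with Theorem 2, gives the exact asymptotic error

$$
R_B=(1+o(1))\,\frac d{np}\left(1+\frac{(1-p)(k-1)!}{p\,\mathrm{SNR}^{k-1}}\right)
$$

whenever $Cd^k\log n\le B=o(d^{k+1}/\mathrm{SNR})$ and $B^2=o(np)$.

**Theorem 4.** *With $\eta\to0$ sufficiently slowly, the closed-loop algorithm has error $(1+o(1))d/(np)$ and uses two sums of $O(d\log n)$ bits each. Every estimator, centralized or not, has error at least $(1-o(1))d/(np)$.*

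This is also proved in Section VIII. Combining the theorems gives the price of opening the loop.

**Corollary 5.** *Let $p=d^{-b}$, $B=\lceil d^\beta\rceil$ and $n=\lceil d^\nu\rceil$, where $b>0$, $\beta>1$ and $\nu>2\beta+3b$ are fixed. Put $k=\lfloor\beta\rfloor$.*

*(a) If $\mathrm{SNR}=d^\alpha$ with $0<\alpha<1/2$, then*

$$
R_B=\frac d{np}\,d^{(b-\zeta)_++o(1)},\qquad \zeta=\alpha(k-1)+(\beta-k-1+\alpha)_+ .
$$

*(b) If $\mathrm{SNR}=(\ln d)^2$, then $R_B=\dfrac d{np}\,d^{\,b-o(1)}$.*

In (b), the loss is essentially the full factor $1/p$, however large $\beta$ is.

## V. Intermediate Results for Proofs

Fix a $B$-bit open-loop estimator $\hat\theta$. Taking $D=\{1,\dots,n\}$ in the definition shows that it has finitely many values. We use the notation

$$
n_1=np,\qquad n_0=n(1-p),\qquad \gamma_\theta=N(\theta,I_d),\qquad \bar\gamma=N(0,(1+s)I_d),
$$

$$
\langle X\rangle=\mathrm E[X\mid\hat\theta,\theta],\qquad \|X\|_q=(\mathrm E|X|^q)^{1/q},\qquad Hf(\theta)=\int f\,d\gamma_\theta .
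$$

Note that $\nabla Hf(\theta)=\int f(y)(y-\theta)\,d\gamma_\theta$, and that $\bar\gamma$ is the average of $\gamma_\theta$ over $\theta$. Inequalities are asserted for large $d$.

From now on, $D=\{i:h_i=0\}$ is the set of defective sensors, and $M=(D,\varphi_D(y_D))$. The variable $M$ has finitely many values and is independent of $\theta$. Define the function $r=r_M\ge0$ by

$$
\int f\,r\,d\gamma=\frac1{n_0}\,\mathrm E\Big[\sum_{i\in D}f(y_i)\,\Big|\,M\Big]. \tag{6}
$$

For each value of $M$ of positive probability, $r$ is bounded. Although $r$ does not depend on $\theta$, it describes both kinds of sensors.

**Lemma 6.** *Let $f$ be a function of $y$ that may also depend on $\theta$. Whenever the summands are nonnegative or integrable,*

$$
\Big\langle\frac1{n_0}\sum_i(1-h_i)f(y_i)\Big\rangle=\Big\langle\int fr\,d\gamma\Big\rangle,\qquad
\Big\langle\frac1{n_1}\sum_ih_if(y_i)\Big\rangle=\Big\langle\int fr\,d\gamma_\theta\Big\rangle .
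$$

*Proof.* Given $M$, the observations $y_D$ are independent of $(\theta,y_{D^c})$. Also, $(\hat\theta,\theta)$ is a function of $(M,\theta,y_{D^c})$. Conditioning first on this triple and using (6) proves the first identity.

By Bayes' rule,

$$
\mathrm E[h_i\mid\theta,y_1,\dots,y_n]=\frac p{1-p}\,\frac{d\gamma_\theta}{d\gamma}(y_i)\;\mathrm E[1-h_i\mid\theta,y_1,\dots,y_n].
$$

Since $\hat\theta$ is a function of the observations, the second identity follows by applying the first to $f\,d\gamma_\theta/d\gamma$. ∎

Next we show that $r$ is close to 1. Let $\ell(x)=x\ln x-x+1$ and $\mathcal E=\int\ell(r)\,d\gamma$. Recall that $0\le\ell(x)\le(x-1)^2$.

**Lemma 7.** *We have $\|\mathcal E\|_2\le CB/n$. Moreover, for every deterministic vector-valued $f\in L^2(\gamma)$,*

$$
\mathrm E\Big|\int f(r-1)\,d\gamma\Big|^2\le\frac1{n_0}\int|f|^2d\gamma . \tag{7}
$$

*Proof.* Let $N=|D|$, and let $e^{-I}$ be the conditional probability, given $D$, of the realized value of $M$. Given $M$, the law of $y_D$ is $\gamma^{\otimes N}$ conditioned on an event of probability $e^{-I}$. Its relative entropy with respect to $\gamma^{\otimes N}$ is therefore $I$.

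By superadditivity and convexity of relative entropy, the average of its $N$ marginals has relative entropy at most $I/N$ with respect to $\gamma$. The measure $r\gamma$ is $N/n_0$ times this average. Hence

$$
\mathcal E\le I/n_0+\ell(N/n_0)\le I/n_0+(N/n_0-1)^2 ,
$$

and this also holds for $N=0$. Since $\varphi_D$ has at most $2^B$ values, $\Pr\{I>B\ln2+x\}\le e^{-x}$. Together with $\mathrm E(N/n_0-1)^4\le C/n^2$, this proves the first claim.

By Jensen's inequality, the left side of (7) is at most the total variance of $n_0^{-1}\sum_i(1-h_i)f(w_i)$. That variance is at most the right side. ∎

The error of $\hat\theta$ is controlled by how much it reveals about the noise of the valid sensors,

$$
V=\frac1{n_1}\sum_ih_iw_i .
$$

The next lemma turns an approximation of $\langle V\rangle$ by the defective sensors' message into an error bound.

**Lemma 8.** *Suppose that $\langle V\rangle=\langle Z\rangle+X_1+X_2$, where $Z$ is a function of $(M,\theta)$, and that for some $G\ge1$,*

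$$
\|Z\|_2^2\le(1+o(1))\frac{dG}{n_0},\qquad \|X_1\|_2^2=o\Big(\frac dn\Big),\qquad \|X_2\|_1=o\Big(\sqrt{\frac{pd}n}\Big).
$$

*Then $R(\hat\theta)\ge(1-o(1))\mathcal R(G)$.*

*Proof.* The score of the statistic $\hat\theta$ at $\theta$ is $n_1\langle V\rangle$. It has conditional mean zero given $\theta$. Integrating by parts in $\theta$, separately for each value of $\hat\theta$, gives

$$
\mathrm E\big[(\hat\theta-\theta)^T(n_1\langle V\rangle-\theta/s)\big]=d .
$$

The Cauchy–Schwarz inequality then yields the van Trees bound [18]

$$
R(\hat\theta)\ge\frac{d^2}{n_1^2\|\langle V\rangle\|_2^2+d^2/\rho^2}. \tag{8}
$$

Put $z=dG/n_0$ and $t=(1/z+n_1/d)^{-1}$, so that $t\ge d/n$. We have $\|V\|_2^2=d/n_1$ and $\mathrm E[V\mid M,\theta]=0$. Hence, with $\omega=t/z\in(0,1)$, the vector $Y=\omega Z+(1-\omega)V$ satisfies

$$
\|Y\|_2^2\le(1+o(1))t,\qquad \langle V\rangle=\langle Y\rangle+\omega X_1+\omega X_2 . \tag{9}
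$$

To use the $L^1$ bound on $X_2$, let $V^\circ=V\,1\{|V|^2\le4d/n_1\}$. Given the validity indices, $|n_1V|^2$ is $\sum_i h_i$ times a $\chi^2_d$ variable. Since $n_1\ge d$, Chernoff bounds give $\Pr\{V\ne V^\circ\}\le2e^{-d/8}$. Also $\|V\|_4^2\le Cd/n_1$. Therefore

$$
\|V-V^\circ\|_2^2\le Ce^{-d/16}\,d/(np)=o(d/n),
$$

because $\ln(2/p)=o(d)$.

Let $x=\|\langle V^\circ\rangle\|_2$. Taking the expected inner product of the identity in (9) with $\langle V^\circ\rangle$ gives

$$
x^2\le x\big(\|Y\|_2+\|X_1\|_2+\|V-V^\circ\|_2\big)+2\sqrt{d/n_1}\,\|X_2\|_1\le(1+o(1))x\sqrt t+o(t).
$$

It follows that $\|\langle V\rangle\|_2^2\le(1+o(1))t$.

Finally, $n_1^2t\ge np^2d\ge d^2$, so the term $d^2/\rho^2$ in (8) is negligible. Since $d^2/(n_1^2t)=\mathcal R(G)$, the lemma follows. ∎

At high SNR we cannot simply apply (7) with the likelihood ratio $d\gamma_\theta/d\gamma$, whose second moment is $e^{|\theta|^2}$. We first separate the large values of $r$. Set

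$$
\varepsilon=\big(\rho^4\ln(2/p)/d\big)^{1/4}\to0,\qquad A=\{y:|y|^2\le d+\varepsilon/s\}.
$$

For a level $\Lambda\ge e^2$, define

$$
g=(r-1)\,1_A\,1\{r\le\Lambda\},\qquad g^\sharp=(r-1)\,1_A\,1\{r>\Lambda\}.
$$

Both functions depend only on $M$, and $0\le g^\sharp\le r$.

**Lemma 9.** *On $A$ we have $|y|^2\le2d$ and $d\bar\gamma/d\gamma\le e^{\varepsilon/2}\le2$. Furthermore,*

$$
\int g^\sharp d\bar\gamma\le\frac{4\mathcal E}{\ln\Lambda}, \tag{10}
$$

$$
\langle V\rangle=\langle\nabla Hg(\theta)\rangle+\langle\nabla Hg^\sharp(\theta)\rangle+X_0,\qquad \|X_0\|_2^2=o(d/n). \tag{11}
$$

*Proof.* The first bound holds because $\varepsilon/s\le d$. On $A$,

$$
\ln\frac{d\bar\gamma}{d\gamma}(y)=\frac{s|y|^2}{2(1+s)}-\frac d2\ln(1+s)\le\frac\varepsilon2 ,
$$

since $\ln(1+s)\ge s/(1+s)$. For $x>\Lambda$ we have $\ell(x)\ge x(\ln\Lambda)/2$, which gives (10).

By Lemma 6, $\langle V\rangle=\langle\int(r-1)(y-\theta)\,d\gamma_\theta\rangle$. Put $f(y)=(y-\theta)1_{A^c}(y)$. A second use of Lemma 6 gives the identity in (11) with

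$$
X_0=\Big\langle\frac1{n_1}\sum_ih_if(y_i)-\int f\,d\gamma_\theta\Big\rangle .
$$

Given $\theta$, the expression inside the brackets is a centered sum of independent terms. Thus

$$
\|X_0\|_2^2\le\frac1{n_1}\mathrm E\big[|w_1|^21_{A^c}(\theta+w_1)\big]\le\frac{2d}{np}\,\bar\gamma(A^c)^{1/2}.
$$

We have $s^2d=\varepsilon^4/\ln(2/p)=o(\varepsilon)$. Using $\Pr\{\chi^2_d>d+x\}\le e^{-x^2/(8d)}$ for $0\le x\le d$, we obtain

$$
\bar\gamma(A^c)\le\Pr\Big\{\chi_d^2>d+\frac\varepsilon{2s}\Big\}\le(p/2)^{1/(32\varepsilon^2)}=o(p^2).
$$

This proves (11). ∎

## VI. Proof of Theorem 1

Take $\Lambda=e^{1/s}$, and note that $sB=o(d)$ by hypothesis. We show that $\nabla Hg(\theta)$ barely depends on $\theta$, and that $g^\sharp$ contributes little.

### A. The Bounded Part

Let $\phi=\ell(1+g)$. For a symmetric matrix $Q$ with $\|Q\|_F=1$ and $0<a\le1/4$, set

$$
f(y)=a\big((y-\theta)^TQ(y-\theta)-\operatorname{tr}Q\big).
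$$

Then $\int f\,d\gamma_\theta=0$, and diagonalizing $Q$ gives $\int e^fd\gamma_\theta\le e^{2a^2}\le1+3a^2$. Young's inequality $xf\le\ell(x)+e^f-1$, with $x=1+g$, yields

$$
a\operatorname{tr}\big(Q\,\nabla^2Hg(\theta)\big)=\int(1+g)f\,d\gamma_\theta\le H\phi(\theta)+3a^2 .
$$

Optimizing over $Q$ and $a$, we get

$$
\|\nabla^2Hg(\theta)\|_F^2\le C\big(H\phi(\theta)+H\phi(\theta)^2\big). \tag{12}
$$

Write $\mathrm E_\theta$ for the average over $\theta$ with $M$ fixed. Since $\phi\le\ell(r)1_A$, we have $\mathrm E_\theta H\phi=\int\phi\,d\bar\gamma\le2\mathcal E$.

For the second moment, we use Nelson's hypercontractive inequality [19]. It states that if $U,U'$ are jointly Gaussian standard vectors with cross-covariance $\tau I$, then

$$
\big\|\mathrm E[F(U)\mid U']\big\|_2\le\|F(U)\|_{1+\tau^2}.
$$

Apply it to $U=(\theta+w_1)/\sqrt{1+s}$ and $U'=\theta/\sqrt s$, for which $\tau^2=s/(1+s)\le s$. Our choice of $\Lambda$ gives $\phi\le g^2\le e^{2/s}$, and so $\phi^{1+s}\le e^2\phi$. Therefore

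$$
\mathrm E_\theta(H\phi)^2\le\Big(\int\phi^{1+s}d\bar\gamma\Big)^{2/(1+s)}\le(2e^2\mathcal E)^{2/(1+s)}\le C(\mathcal E+\mathcal E^2).
$$

The Gaussian Poincaré inequality, (12), Lemma 7 and $B=O(n)$ now give

$$
\big\|\nabla Hg(\theta)-\mathrm E_\theta\nabla Hg\big\|_2^2\le s\,\mathrm E\|\nabla^2Hg(\theta)\|_F^2\le Cs\Big(\frac Bn+\frac{B^2}{n^2}\Big)=o\Big(\frac dn\Big). \tag{13}
$$

### B. The Large Part

Put

$$
X=\langle\nabla Hg^\sharp(\theta)\rangle,\qquad \mu=\langle Hg^\sharp(\theta)\rangle,\qquad \Omega=\frac1{n_1}\Big\|\sum_ih_iw_iw_i^T\Big\|_{\rm op}.
$$

Since $0\le g^\sharp\le r$, Lemma 6 gives $\mu\le n/n_1$. The Cauchy–Schwarz inequality in each direction, followed by Lemma 6, gives

$$
|X|^2\le\mu\,\Big\|\Big\langle\int(y-\theta)(y-\theta)^Tr\,d\gamma_\theta\Big\rangle\Big\|_{\rm op}\le\mu\langle\Omega\rangle .
$$

As $M$ is independent of $\theta$, (10) and Lemma 7 show that $\mathrm E\mu=\mathrm E\int g^\sharp d\bar\gamma\le CsB/n$.

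For a unit vector $v$, we have $\mathrm E\exp\big(\sum_ih_i(v^Tw_i)^2/4\big)\le e^{n_1}$. A $1/4$-net of the unit sphere with at most $9^d$ points therefore gives

$$
\Pr\{\Omega>x\}\le9^de^{n_1-n_1x/8}.
$$

Since $d=O(n_1)$, there is a constant $K$ with $\mathrm E[\Omega\,1\{\Omega>K\}]\le Ce^{-n_1}$. Using also $n=O(n_1^2)$, we conclude that

$$
\|X\|_2^2\le\mathrm E[\mu\Omega]\le K\,\mathrm E\mu+C\frac n{n_1}e^{-n_1}=o(d/n). \tag{14}
$$

Now let $X'=\langle\int y\,g^\sharp d\bar\gamma\rangle$. The measure $g^\sharp\bar\gamma$ is at most $2r\gamma$, and its expected mass is at most $CsB/n$. Repeat the argument with $1-h_i$ and $n_0$ in place of $h_i$ and $n_1$, using the first identity of Lemma 6. This gives

$$
\|X'\|_2^2=o(d/n). \tag{15}
$$

### C. Completion of the Proof

For $y=\theta+w_1$, we have $\mathrm E[w_1\mid y]=y/(1+s)$. Hence

$$
\mathrm E_\theta\nabla Hg=\frac1{1+s}\int y\,g\,d\bar\gamma=Z-\frac1{1+s}\int y\,g^\sharp d\bar\gamma,
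\qquad Z=\frac1{1+s}\int_Ay\,(r-1)\,d\bar\gamma .
$$

By (7) and Lemma 9, $\|Z\|_2^2\le e^{\varepsilon/2}d/n_0$. By (11) and (13)–(15), $\|\langle V\rangle-\langle Z\rangle\|_2^2=o(d/n)$. Lemma 8, with $G=1$ and $X_2=0$, completes the proof. ∎

## VII. Proof of Theorem 2

Now take $\Lambda=e^2$. We apply Lemma 8 to (11), with

$$
Z=\nabla Hg(\theta),\qquad X_1=X_0,\qquad X_2=\langle\nabla Hg^\sharp(\theta)\rangle .
$$

### A. The Large Part

For $y\in A$, we have $\mathrm E[|w_1|^2\mid\theta+w_1=y]\le|y|^2+d\le3d$. The independence of $M$ and $\theta$, together with (10) and Lemma 7, gives

$$
\|X_2\|_1\le\mathrm E\int g^\sharp|y-\theta|\,d\gamma_\theta\le\sqrt{3d}\;\mathrm E\int g^\sharp d\bar\gamma\le\frac{C\sqrt d\,B}n .
$$

This is $o(\sqrt{pd/n})$ because $B^2=o(np)$.

### B. The Bounded Part

For a multi-index $\kappa$, let $\psi_\kappa=\mathrm{He}_\kappa/\sqrt{\kappa!}$ be the orthonormal Hermite polynomial. Let $\Psi_j(y)$ be the vector of all $\psi_\kappa(y/\sqrt{1+s})$ with $|\kappa|=j$. Its length is

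$$
d_j=\binom{d+j-1}j=(1+o(1))\frac{d^j}{j!}\quad\text{for fixed }j,
$$

and the entries of $\Psi_0,\Psi_1,\dots$ form an orthonormal basis of $L^2(\bar\gamma)$. Put $c_j=\int g\,\Psi_j\,d\bar\gamma$.

By Mehler's formula, $H$ maps $\psi_\kappa(y/\sqrt{1+s})$ to $\tau^{|\kappa|}\psi_\kappa(\theta/\sqrt s)$, where $\tau^2=s/(1+s)$. The gradients of the functions $\psi_\kappa(\theta/\sqrt s)$ are orthogonal under the law of $\theta$, with squared norms $|\kappa|/s$. Thus

$$
\|Z\|_2^2\le\sum_{j\ge1}j\,s^{j-1}\,\mathrm E|c_j|^2 . \tag{16}
$$

*Degrees $j>k$.* On $[0,e^2]$ we have $(x-1)^2\le2e^2\ell(x)$. Hence $\sum_j|c_j|^2=\int g^2d\bar\gamma\le C\mathcal E$. For $s\le1/2$, the sequence $js^{j-1}$ is nonincreasing. By Lemma 7, these degrees contribute at most $Cs^kB/n$ to (16).

*Degrees $j\le k$.* Write

$$
c_j=\int_A\Psi_j\,(r-1)\,d\bar\gamma-\int\Psi_j\,g^\sharp d\bar\gamma .
$$

By (7) and Lemma 9, the first term has second moment at most $e^{\varepsilon/2}d_j/n_0$.

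For the second term, use $\mathrm{He}_\kappa(x)=\mathrm E(x+\mathrm i\xi)^\kappa$ with $\xi\sim\gamma$. Jensen's inequality and the multinomial theorem give, for $y\in A$,

$$
|\Psi_j(y)|^2\le\frac1{j!}\,\mathrm E\big(|y|^2+|\xi|^2\big)^j\le Cd^j .
$$

By (10) and Lemma 7, the second term has second moment at most $Cd^jB^2/n^2=o(d^j/n)$. Consequently $\mathrm E|c_j|^2\le(1+o(1))d^j/(j!\,n_0)$.

Substituting into (16) and using $sd=\rho^2$, we obtain

$$
\|Z\|_2^2\le(1+o(1))\frac d{n_0}\left(\sum_{j=0}^{k-1}\frac{\rho^{2j}}{j!}+C\frac{B\rho^{2k}}{d^{k+1}}\right).
$$

Since $\rho\to\infty$, the sum is asymptotic to its last term. Lemma 8 proves the theorem. ∎

## VIII. Proofs for Theorem 3, Theorem 4, and Corollary 5

### A. Error of the Estimation Update

Keep $\eta$ fixed for now, and allow constants to depend on it. We have $\tilde\theta-\theta=(\bar h/p-1)\theta+\bar w/p$, where the bars denote averages over the pilot nodes. Binomial and Gaussian moment bounds, together with (A3), give

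$$
\|\Pi(\tilde\theta-\theta)\|_q^2\le C_q\frac L{np^2}\le C_q\frac{pL}d \tag{17}
$$

for every fixed $q$ and every $L\le d$. In particular, $\|\tilde\theta-\theta\|_q^2\le C_qp$.

Let $\lambda=\int W\,d\gamma_\theta$. For an observation $y=h\theta+w$ outside the pilot, define

$$
v_a=\mathrm E\Big[\big|W(y)(y-\tilde\theta)-\nabla W(y)\big|^2\,\Big|\,h=a\Big],\qquad a\in\{0,1\}.
$$

Given $h,\theta,\tilde\theta$, Gaussian integration by parts shows that $W(y)w-\nabla W(y)$ has mean zero. It follows from (3) that

$$
\mathrm E[\hat\theta-\theta\mid\theta,\tilde\theta]=(1-\lambda)(\tilde\theta-\theta).
$$

Adding the conditional variance and using (17), we get

$$
R(\hat\theta)\le C\|1-\lambda\|_4^2\,\frac d{np^2}+\frac{pv_1+(1-p)v_0}{(n-m)p^2}. \tag{18}
$$

In each case below we show that $\|1-\lambda\|_4^2=o(p)$, so that the first term is $o(d/(np))$. The factor $n/(n-m)$ in the second term is then removed by letting $\eta\to0$ sufficiently slowly. Since $\rho^2=o(d)$, we have $|y-\tilde\theta|/\sqrt d\to1$ in every $L^q$, given either value of $h$.

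### B. Proof of Theorem 3

For $j=0$, part (a) is (1). Let $j\ge1$ and take $W$ from (5). Then $\lambda=(u^T\theta/\tilde\rho)^j$, and

$$
|u^T\theta-\tilde\rho|\le2|\Pi(\tilde\theta-\theta)|+\big(\rho_L/2-|\Pi\theta|\big)_+ .
$$

The last term is nonzero with probability at most $e^{-cL}$, and $L\ge d/\rho^2\gg\ln(2/p)$ by (A2). Since $\tilde\rho\ge\rho_L/2$, (17) gives

$$
\|u^T\theta/\tilde\rho-1\|_q^2\le C_q\big(p/\rho^2+e^{-2cL/q}\big)=o(p)
$$

for every fixed $q$. Hence $\|1-\lambda\|_4^2=o(p)$.

For a valid sensor, $u^Ty/\tilde\rho\to1$ in every $L^q$, and $1/\tilde\rho\to0$ uniformly. Thus $W(y)\to1$ and $|\nabla W(y)|\to0$ in every $L^q$, which gives $v_1=(1+o(1))d$.

For a defective sensor, $u^Ty$ is standard normal. The ratio $\rho_L/\tilde\rho$ is at most 2 and tends to 1 in probability. Also, $\rho_L^j|\nabla W(y)|$ is bounded in $L^2$. Since $\mathrm E\,\mathrm{He}_j(u^Tw)^2=j!$, we get

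$$
v_0=(1+o(1))\,d\,j!/\rho_L^{2j}.
$$

Substitution in (18) proves (a).

For (b), use $W(y)=(|y|^2-d)/\rho^2$. This weight does not depend on the pilot. Thus (3) can be evaluated without feedback from the pilot sum and the sums of $y_i$, $W(y_i)$ and $W(y_i)y_i$ over $i>m$.

Here $\lambda=|\theta|^2/\rho^2$, so $\|1-\lambda\|_4^2=O(1/d)$. Since $\sqrt d/\rho^2\to0$, both $W(y)-h$ and $|\nabla W(y)|$ tend to zero in every $L^q$. Hence $v_1=(1+o(1))d$ and $v_0=o(d)$, and (18) gives the upper bound. The matching lower bound is (19) below. ∎

### C. Proof of Theorem 4

Take $W$ from (4). We have $u^T\theta\ge|\theta|-2|\tilde\theta-\theta|$. By (17) with $q=4$,

$$
\Pr\{u^T\theta<0.8\rho\}\le\Pr\{|\theta|<0.9\rho\}+\Pr\{|\tilde\theta-\theta|>\rho/20\}\le e^{-cd}+Cp^2/\rho^4=o(p^2).
$$

Always $0\le\lambda\le1$, and outside this event $1-\lambda\le e^{-\rho^2/32}$. By (A2), $\|1-\lambda\|_4^2=o(p)$.

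Since $0\le W\le1$ and $|\nabla W|\le1$, we have $v_1\le(1+o(1))d$. For a defective sensor, $W$ and $\nabla W$ vanish except with probability at most $e^{-\rho^2/8}$. Thus $v_0\le Cde^{-\rho^2/16}=o(pd)$, and (18) gives the claimed error.

For the lower bound, note that (8) holds for every estimator with finitely many values, and that $\|\langle V\rangle\|_2^2\le d/n_1$. Hence

$$
R(\hat\theta)\ge\frac d{np+d/\rho^2}=(1-o(1))\frac d{np}. \tag{19}
$$

Such estimators are dense in $L^2$, so (19) holds for all estimators. ∎

### D. Proof of Corollary 5

In both cases, (A1)–(A3) hold and $B^2=o(np)$. The argument of $\mathcal R$ in Theorem 2 is $O(d^\zeta)$ in case (a) and $O((\ln d)^{2k})$ in case (b). This gives the lower bounds. Naive averaging gives the upper bound in (b).

For the upper bound in (a), use Theorem 3(a) with the largest $L\le d$ that the budget permits.

- If $\beta>k+1-\alpha$, take $j=k$. Then $L=d^{(\beta-1)/k-o(1)}$ and $(Ls)^k=d^{\zeta-o(1)}\to\infty$.
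- Otherwise, take $j=k-1$. Then $L=d^{1-o(1)}$, so $Ls\to\infty$ and $(Ls)^{k-1}=d^{\zeta-o(1)}$.

In either case the error is at most $(1+o(1))\mathcal R(d^{\zeta-o(1)})$. ∎

## IX. Conclusions

We have quantified the value of feedback between detection and estimation for a high-dimensional target, at an SNR that is high but does not permit self-diagnosis. In a large network, one feedback step attains the ideal error with messages of nearly linear size. An open-loop aggregate needs about $d^2/\mathrm{SNR}$ bits to improve on naive averaging at all. When valid sensors are rare and the SNR is polylogarithmic, even a high-degree polynomial budget can leave almost the whole gap open.

The lower bounds assume $B=O(n)$ in Theorem 1 and $B^2=o(np)$ in Theorem 2. Some such condition is necessary, since $O(nd\log n)$ bits can carry all the observations to high precision. We have not determined the weakest one.

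## Appendix: Finite Precision

Clip each transmitted number $x$ to $[-n^K,n^K]$ and round it to a multiple of $n^{-K}$, where $K$ is a fixed integer. This changes $x$ by at most $n^{-K}(1+x^2)$. A sum of $n$ such numbers is computed exactly by adding integers modulo $2n^{2K+1}+1$. This operation is commutative and associative, and it uses $O(\log n)$ bits.

The quantities $d$, $1/p$ and $\rho^2$ are all at most $n$. Rounding therefore changes the pilot, or the naive estimate, by at most $C_qn^{2-K}$ in $L^q$. So (17) remains true when $K\ge3$. The analysis of Section VIII uses only (17) and the independence of the pilot from the other observations given $\theta$, so it applies to the rounded pilot.

Given the pilot, (3) is an affine function of at most $n^C$ remaining sums, with coefficients bounded by $n^C(1+|\tilde\theta|)$. Each transmitted number has $L^8$ norm at most $n^C$. Here $C$ depends on $j$ but not on $K$. Rounding these numbers thus changes $\hat\theta$ by at most $n^{C'-K}$ in $L^2$, with $C'$ also independent of $K$. For large fixed $K$, this is negligible compared with $\sqrt{d/(np)}$.
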